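\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\amin}{arg\,min}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{The exact stepsize range of the proximal point algorithm for prox-convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Grad and Lara proved that the proximal point algorithm with stepsize one minimizes prox-convex functions. We determine all the stepsizes with this property: a constant stepsize $\gamma$ works for every function of prox-convex value $\alpha$ if and only if $\gamma>1/(2\alpha)$ or $\gamma\geq 1$. For variable stepsizes bounded away from $1/(2\alpha)$ from above, the iterates converge to a global minimizer and the values converge at the rate $o(1/N)$, even though the proximity operator may be multivalued. When $\alpha\neq1$, the original algorithm terminates after one step. We also give an accelerated method of rate $\mathcal O(1/N^2)$, and we show that for stepsizes at least one prox-convexity can be weakened to nonexpansiveness of the proximity operator on the feasible set. The results hold in Hilbert spaces, with weak convergence of the iterates.

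\medskip
\noindent\emph{Keywords.} Nonconvex optimization, Proximal point algorithm, Prox-convex function, Stepsize, Convergence rate, Acceleration
\end{abstract}

\section{Introduction}

This study is prompted by \cite{GLA}, where Grad and Lara introduced the prox-convex functions. A function $h$ is prox-convex on a set $K$, with value $\alpha>0$, when every $z\in K$ has a proximal point and
\begin{equation}\label{intro}
 p\in\prox_h(K,z)\ \Longrightarrow\ \alpha(z-p)\in\partial(h+\delta_K)(p),
\end{equation}
where $\partial$ is the convex subdifferential and $\delta_K$ the indicator function of $K$. Their main result \cite[Theorem 4.1]{GLA} states that $x^{k+1}=\prox_h(K,x^k)$ defines a minimizing sequence if $K\subseteq\mathbb R^n$ is closed and convex and $h$ is lower semicontinuous and attains its minimum on $K$. Their estimates bound the error after $N$ steps by $\alpha R^2/(2N)$, where $R$ is the distance from $x^0$ to the solution set. The use of additional parameters and the possibility of acceleration are left open in \cite[Section 4]{GLA}.

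Prox-convexity has since been applied to mixed variational inequalities \cite{GLM} and to splitting methods \cite{BLT}. The latter work, which is the closest to ours, allows variable stepsizes, but its analysis uses the counterpart of \eqref{intro} as a hypothesis at each stepsize employed (see \cite[Definition 2.1 and Lemma 2.3]{BLT}). The recent results for quasar-convex functions, such as \cite{ABK}, do not cover the present setting, in which there may be strict local minimizers that are not global.

We assume \eqref{intro} only as it stands, and we study the iteration
\begin{equation}\label{ppa}
 x^0\in K,\qquad x^{k+1}\in\prox_{\gamma_kh}(K,x^k),\quad k\geq0.
\end{equation}
Our main result, Theorem \ref{main}, shows that every such sequence converges to a global minimizer, with error $o(1/\sum_{k<N}\gamma_k)$, as soon as $\inf_k\gamma_k>1/(2\alpha)$. Together with a counterexample, it leads to the complete list of admissible constant stepsizes in Corollary \ref{range}.

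The difficulty lies in the range $1/(2\alpha)<\gamma_k<1/\alpha$. There the proximity operator can be multivalued and the displacement $(x^k-x^{k+1})/\gamma_k$ need not be a subgradient, so neither of the two properties used in \cite{GLA} is available. We compare each step with a unit proximal step taken from a point between the last two iterates, and we prove that the discrepancies are summable. For $\gamma_k\geq1/\alpha$ the discrepancies vanish, and the sharp convex bound of \cite{THG} and the acceleration of \cite{GU2} carry over.

Two further results concern the hypothesis itself. If $\alpha\neq1$, then a single unit step already solves the problem. If $\gamma_k\geq1$, then it suffices to assume that $\prox_h(K,\cdot)$ is nonexpansive on $K$. For a lower semicontinuous function and $K=\mathbb R^n$ this assumption forces convexity (see \cite[Section 4]{CWP} and also \cite{ROC}), but on a general convex set it is strictly weaker than prox-convexity.

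Section \ref{sec:2} fixes the notation. In Section \ref{sec:3} we establish the properties of proximity operators that we need, and Section \ref{sec:4} contains the convergence theorems.

\section{Preliminaries}\label{sec:2}

Throughout, $\mathcal H$ is a real Hilbert space, $K\subseteq\mathcal H$ is closed and convex, $P_K$ is the \textit{projection} onto $K$, and $h:\mathcal H\to\mathbb R\cup\{+\infty\}$ satisfies $K\cap\dom h\neq\emptyset$. No semicontinuity is assumed. We write $h^*:=\inf_Kh$ and $S:=\amin_Kh$. The \textit{subdifferential of $h$ relative to $K$} at $p\in K\cap\dom h$ is
\[
 \partial_Kh(p):=\{g\in\mathcal H:\ h(x)\geq h(p)+\ip{g}{x-p},\ \forall\,x\in K\},
\]
and the \textit{proximity operator of parameter} $\gamma>0$ is
\[
 \prox_{\gamma h}(K,z):=\amin_{x\in K}\Big\{h(x)+\frac1{2\gamma}\|x-z\|^2\Big\}\subseteq K\cap\dom h.
\]
Whenever $\prox_h(K,z)$ is a singleton, its element is denoted by $Tz$.

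\begin{definition}[{\cite[Definition 3.1]{GLA}}]
The function $h$ is \emph{prox-convex on $K$ with value} $\alpha>0$ if, for every $z\in K$, the set $\prox_h(K,z)$ is nonempty and each of its elements $p$ satisfies $\alpha(z-p)\in\partial_Kh(p)$.
\end{definition}

If $h$ is prox-convex and $p,q$ are proximal points of $z,w\in K$, then adding the two subgradient inequalities gives $\|p-q\|^2\leq\ip{z-w}{p-q}$. Hence $T:K\to K$ is well defined and \textit{nonexpansive}, that is, $1$-Lipschitz (see \cite[Proposition 3.3]{GLA}).

We recall Opial's lemma \cite[Lemma 2.47]{BAC} and the Baillon--Haddad theorem on open convex sets \cite[Theorem 3.1]{PAV}.

\begin{lemma}\label{known}
\begin{itemize}
\item[$(a)$] Let $\emptyset\neq C\subseteq\mathcal H$. If $\{\|x^k-u\|\}_k$ converges for every $u\in C$ and all weak sequential cluster points of $\{x^k\}_k$ lie in $C$, then $\{x^k\}_k$ converges weakly to a point of $C$.
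\item[$(b)$] Let $\Omega$ be an open convex subset of a Hilbert space and $e:\Omega\to\mathbb R$. If $e$ and $\frac12\|\cdot\|^2-e$ are convex, then $e$ is differentiable and $\|\nabla e(z)-\nabla e(w)\|^2\leq\ip{\nabla e(z)-\nabla e(w)}{z-w}$ for all $z,w\in\Omega$.
\end{itemize}
\end{lemma}

\section{Prox-convex functions and their proximity operators}\label{sec:3}

\subsection{Changing the parameter}

Our first observation is that any subgradient confines the proximal points of any parameter to a ball.

\begin{lemma}\label{ball}
Let $g\in\partial_Kh(p)$, $\gamma>0$ and $x\in\mathcal H$. For $y\in K$ put $D(y):=h(y)-h(p)-\ip g{y-p}\geq0$. Then
\[
 2\gamma D(y)+\|y-x+\gamma g\|^2\leq\|p-x+\gamma g\|^2,\quad\forall\,y\in\prox_{\gamma h}(K,x).
\]
Moreover, $\prox_{\gamma h}(K,p+\gamma g)=\{p\}$.
\end{lemma}

\begin{proof}
Both assertions follow from the identity, valid for $y\in K$,
\begin{multline*}
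 2\gamma h(y)+\|y-x\|^2-2\gamma h(p)-\|p-x\|^2\\
 =2\gamma D(y)+\|y-x+\gamma g\|^2-\|p-x+\gamma g\|^2.
\end{multline*}
\end{proof}

The next statement is the usual fixed point argument behind the resolvent identity. For our purposes it matters that it never leaves $K$.

\begin{lemma}\label{banach}
Let $T:K\to K$ be nonexpansive, $x\in K$ and $\lambda\geq1$. Then there exists $z\in K$ with $x=Tz+\lambda(z-Tz)$.
\end{lemma}

\begin{proof}
Take the fixed point of the contraction $z\mapsto\lambda^{-1}x+(1-\lambda^{-1})Tz$, which maps $K$ into $K$.
\end{proof}

\begin{proposition}\label{large}
Let $h$ be prox-convex on $K$ with value $\alpha$, and let $\gamma\geq1/\alpha$ and $x\in K$. Then $\prox_{\gamma h}(K,x)$ consists of one point $p$, and $(x-p)/\gamma\in\partial_Kh(p)$.
\end{proposition}

\begin{proof}
Take $z$ from Lemma \ref{banach} with $\lambda=\alpha\gamma$. Then $p:=Tz$ and $g:=\alpha(z-p)\in\partial_Kh(p)$ satisfy $x=p+\gamma g$, and Lemma \ref{ball} applies.
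\end{proof}

Both conclusions can fail for smaller parameters.

\begin{example}\label{wild}
Fix $\gamma\in\,]1/2,1[$ and put $c:=3-2\gamma\in\,]1,2[$. On $K=[0,2]$ consider the lower semicontinuous function
\[
 h(x)=\begin{cases}x,&\text{if }x\in[0,1]\cup\{c\},\\ x+1,&\text{otherwise.}\end{cases}
\]
Since $h(x)\geq x$ with equality on $[0,1]$, we have $Tz=\max\{z-1,0\}$ for $z\in K$, and $h$ is prox-convex with value $1$. The parabola $x+(x-2)^2/(2\gamma)$ takes the same value at $1$ and at $c$, and this value exceeds its minimum by $(1-\gamma)^2/(2\gamma)<1$. It follows that
\begin{itemize}
\item[$(i)$] $\prox_{\gamma h}(K,2)=\{1,c\}$, so $\gamma h$ is not prox-convex for any value;
\item[$(ii)$] $(2-p)/\gamma\notin\partial_Kh(p)$ for $p=1$ (test at $c$) and for $p=c$ (test at $0$).
\end{itemize}
Furthermore, $c$ is a strict local minimizer that is not global, and $h>\max\{h(1),h(c)\}$ on $]1,c[$. Thus prox-convexity does not imply semistrict quasiconvexity, which settles the question in \cite[Remark 3.7]{GLA}.
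\end{example}

\subsection{Prox-convex values different from one}

For $\alpha\neq1$, the definition of $T$ and prox-convexity give two different first-order expansions of $h\circ T$. They are compatible only if this function is constant.

\begin{proposition}\label{rigid}
Let $h$ be prox-convex on $K$ with value $\alpha\neq1$. Then $S\neq\emptyset$ and, for every $z\in K$, $Tz$ is the point of $S$ nearest to $z$. Moreover, $\prox_{\gamma h}(K,z)=\{Tz\}$ for all $\gamma\geq\min\{1,1/\alpha\}$.
\end{proposition}

\begin{proof}
Let $z,w\in K$, $p=Tz$, $q=Tw$, and set
\[
 \delta:=h(q)-h(p),\qquad s:=\ip{z-p}{q-p},\qquad s':=\ip{w-q}{q-p}.
\]
Prox-convexity and the minimality of $p$ and $q$ give, respectively,
\[
 s\leq\delta/\alpha\leq s',\qquad s-\tfrac12\|q-p\|^2\leq\delta\leq s'+\tfrac12\|q-p\|^2.
\]
Therefore
\begin{align*}
 |1-1/\alpha|\,|\delta|&\leq s'-s+\tfrac12\|q-p\|^2\\
 &=\ip{w-z}{q-p}-\tfrac12\|q-p\|^2\leq\tfrac12\|w-z\|^2.
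\end{align*}
Apply this estimate to each of $m$ equal pieces of $[z,w]$, add, and let $m\to+\infty$. We find that $h\circ T$ is constant on $K$. As $h(Tz)\leq h(z)$ for every $z\in K$, the constant is $h^*$. Thus $Tz\in S$, and the definition of $Tz$ makes it the unique point of $S$ nearest to $z$.

For $\gamma'\in\{1,1/\alpha\}$, the point $Tz$ is the unique minimizer of $\gamma'h+\frac12\|\cdot-z\|^2$ on $K$ (for $\gamma'=1/\alpha$ use Lemma \ref{ball}). If $\gamma\geq\gamma'$, it also minimizes $(\gamma-\gamma')h$ on $K\cap\dom h$, so it is the unique minimizer of the sum.
\end{proof}

\begin{remark}
The strongly G-subdifferentiable functions of \cite{GLA} have value $1/2$ by the proof of \cite[Proposition 3.7]{GLA}. Hence all of them are minimized by one proximal step.
\end{remark}

\subsection{Functions with nonexpansive proximity operators}

Nonexpansiveness of $T$ on $K$ does not imply prox-convexity.

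\begin{example}\label{larger}
Let $K=[0,2]$ and $h(x)=x-\frac14\max\{x-1,0\}^2$. The function $h+\frac12(\cdot-z)^2$ is strictly convex and differentiable, and $Tz=\max\{z-1,0\}$ for $z\in K$. Since $T2=1\notin S=\{0\}$, Proposition \ref{rigid} excludes every value $\alpha\neq1$. The value $1$ is excluded by $h(2)=7/4<h(1)+1$.
\end{example}

In this larger class the subgradient inequality still holds up to an explicit defect.

\begin{proposition}\label{nonexp}
Suppose that $\prox_h(K,\cdot)$ is single-valued and nonexpansive on $K$. Let $z\in K$, $p=Tz$ and $g=z-p$. Then
\begin{itemize}
\item[$(a)$] $h(x)\geq h(p)+\ip g{x-p}-\frac12\|w-x-g\|^2$ for all $x,w\in K$;
\item[$(b)$] $\ip{g-(w-Tw)}{p-Tw}\geq0$ for all $w\in K$;
\item[$(c)$] if $\gamma\geq1$ and $p+\gamma g\in K$, then $\prox_{\gamma h}(K,p+\gamma g)=\{p\}$.
\end{itemize}
\end{proposition}

\begin{proof}
The operator $Q:=\id-T$ is continuous and monotone on $K$. For $w\in K$ let $e(w):=\min_{x\in K}\{h(x)+\frac12\|x-w\|^2\}$. Testing with $x=Tz$ gives $e(w)\leq e(z)+\ip{Qz}{w-z}+\frac12\|w-z\|^2$. Exchanging $z$ and $w$ and using monotonicity, we obtain
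\[
 |e(w)-e(z)-\ip{Qz}{w-z}|\leq\tfrac12\|w-z\|^2,\quad\forall\,z,w\in K.
\]
So $t\mapsto e(z+t(w-z))$ has the nondecreasing derivative $\ip{Q(z+t(w-z))}{w-z}$ on $[0,1]$. Thus $e$ is convex on $K$ and $e(w)\geq e(z)+\ip g{w-z}$.

$(a)$: We have
\[
 h(x)+\tfrac12\|w-x\|^2\geq e(w)\geq h(p)+\tfrac12\|g\|^2+\ip g{w-p-g},
\]
and it remains to complete the square.

$(b)$: Let $C\subseteq K$ be the convex hull of $\{z,w,Tz,Tw\}$, and let $\Pi$ be the orthogonal projection onto the subspace parallel to its affine hull. On the relative interior of $C$, the gradient of $e$ within this affine hull is $\Pi Q$. The function $\frac12\|\cdot\|^2-e$ is convex, being a supremum of affine functions. Hence $\Pi Q$ satisfies the inequality of Lemma \ref{known}$(b)$ on the relative interior, and by continuity on $C$. Since $\Pi Qz=Qz$ and $\Pi Qw=Qw$, we get $\|Qz-Qw\|^2\leq\ip{Qz-Qw}{z-w}$, which is $(b)$.

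$(c)$: The case $\gamma=1$ is part of the hypothesis. Let $\gamma>1$, $x=p+\gamma g$ and $y\in K$. Applying $(a)$ at $y$ with $w=y+(x-y)/\gamma\in K$ gives
\[
 h(y)+\frac{\|y-x\|^2}{2\gamma}-h(p)-\frac{\|p-x\|^2}{2\gamma}\geq\frac{\gamma-1}{2\gamma^2}\|y-p\|^2.\qedhere
\]
\end{proof}

\section{Proximal point type algorithms with general stepsizes}\label{sec:4}

In this section we assume that $S\neq\emptyset$, and we write
\[
 R:=\inf_{u\in S}\|x^0-u\|,\qquad\Gamma_N:=\gamma_0+\dots+\gamma_{N-1}.
\]
The steps in \eqref{ppa} can always be carried out if $\mathcal H=\mathbb R^n$ and $h$ is lower semicontinuous, because $h$ is bounded below on $K$. For prox-convex $h$ and $\gamma_k\geq1/\alpha$ they can be carried out in any Hilbert space, by Proposition \ref{large}. Along any sequence satisfying \eqref{ppa}, the values $h(x^k)$, $k\geq1$, are finite and nonincreasing.

\subsection{The admissible stepsizes}

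\begin{theorem}\label{main}
Let $h$ be prox-convex on $K$ with value $\alpha$, and let $S\neq\emptyset$. Suppose that, for some $\sigma\in\,]0,1]$,
\[
 \gamma_k\geq\frac{1+\sigma}{2\alpha},\quad\forall\,k\geq0.
\]
Then every sequence satisfying \eqref{ppa} has the following properties.
\begin{itemize}
\item[$(a)$] It converges weakly to a point of $S$, and $h(x^N)-h^*=o(1/\Gamma_N)$.
\item[$(b)$] $h(x^N)-h^*\leq\dfrac{128\,R^2}{\sigma^2\,\Gamma_N}$ for all $N\geq1$.
\item[$(c)$] If $\sigma=1$, then $h(x^N)-h^*\leq\dfrac{R^2}{4\Gamma_N}$ for all $N\geq1$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $f:=(h-h^*)/\alpha$ and $\lambda_k:=\alpha\gamma_k>1/2$. Then $x^{k+1}\in\prox_{\lambda_kf}(K,x^k)$ and $z-Tz\in\partial_Kf(Tz)$ for all $z\in K$. Fix $u\in S$, and write $f_k:=f(x^k)$, $r_k:=\|x^k-u\|$, $t_k:=\alpha\Gamma_k$ and
\[
 \mu_k:=\max\{1-\lambda_k,0\},\quad\kappa_k:=\frac{\mu_k}{\lambda_k},\quad d^k:=\frac{x^k-x^{k+1}}{\lambda_k},\quad d^{-1}:=0.
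\]
Note that $0\leq\kappa_k\leq2\mu_k\leq1-\sigma$.

\medskip\noindent\emph{Step 1: comparison points.}
If $\lambda_k<1$, let $z^k:=x^k+\mu_kd^{k-1}$. This point lies in $K$: it is $x^0$ for $k=0$, and for $k\geq1$ it belongs to $[x^k,x^{k-1}]$ because $\mu_k<1/2<\lambda_{k-1}$. If $\lambda_k\geq1$, let $z^k$ be given by Lemma \ref{banach} for $x^k$ and $\lambda_k$. Define
\[
 p^k:=Tz^k,\qquad g^k:=z^k-p^k\in\partial_Kf(p^k),\qquad a^k:=g^k-d^{k-1}.
\]
In both cases
\begin{equation}\label{xp}
 x^k-p^k=\lambda_kg^k+\mu_ka^k.
\end{equation}
With $D_k:=f_{k+1}-f(p^k)-\ip{g^k}{x^{k+1}-p^k}\geq0$, Lemma \ref{ball} applied to $f$ yields
\begin{equation}\label{basic}
 \frac{2}{\lambda_k}D_k+\|d^k-g^k\|^2\leq\kappa_k^2\|a^k\|^2,
\end{equation}
and the subgradient inequality at $p^k$ reads
\begin{equation}\label{sub}
 f(x)\geq f_{k+1}-D_k+\ip{g^k}{x-x^{k+1}},\quad\forall\,x\in K.
\end{equation}
We have $a^0=g^0$, $\lambda_0+\mu_0\geq1$ and $\ip{g^0}{p^0-u}\geq f(p^0)\geq0$. So \eqref{xp} gives $\|g^0\|^2\leq\ip{g^0}{x^0-u}$, whence $\|a^0\|=\|g^0\|\leq r_0$.

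\medskip\noindent\emph{Step 2: a decreasing energy.}
Let $W_k:=\|g^k\|^2+\kappa_k\|a^k\|^2$, so that $W_0\leq2r_0^2$. We claim that
\begin{equation}\label{energy}
 W_{k+1}+\frac\sigma2\|a^{k+1}\|^2\leq W_k,\quad\forall\,k\geq0.
\end{equation}
Abbreviate $\Delta:=g^{k+1}-g^k$, $a:=a^{k+1}$ and $\kappa:=\kappa_{k+1}$. Adding the inequalities
\begin{align*}
 f_{k+1}&\geq f(p^{k+1})+\ip{g^{k+1}}{x^{k+1}-p^{k+1}},\\
 f(p^{k+1})&\geq f(p^k)+\ip{g^k}{p^{k+1}-p^k},
\end{align*}
and using \eqref{xp}, we get $D_k\geq\ip\Delta{x^{k+1}-p^{k+1}}=\lambda_{k+1}\ip\Delta{g^{k+1}+\kappa a}$. Since $D_k\geq0$ and $\lambda_{k+1}>1/2$,
\[
 4D_k\geq\frac{2D_k}{\lambda_{k+1}}\geq\|g^{k+1}\|^2-\|g^k\|^2+\|\Delta\|^2+2\kappa\ip\Delta a.
\]
Next multiply \eqref{basic} by $2\lambda_k>1$. As $d^k-g^k=\Delta-a$ and $2\lambda_k\kappa_k=2\mu_k\leq1$, this gives
\[
 4D_k+\|\Delta-a\|^2\leq\kappa_k\|a^k\|^2.
\]
Combining the last two estimates and minimizing over $\Delta$, we obtain
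\begin{align*}
 W_k&\geq\|g^{k+1}\|^2+2\|\Delta\|^2-2(1-\kappa)\ip\Delta a+\|a\|^2\\
 &\geq\|g^{k+1}\|^2+\Big(1-\frac{(1-\kappa)^2}2\Big)\|a\|^2\ \geq\ W_{k+1}+\frac{1-\kappa}2\|a\|^2.
\end{align*}
This proves \eqref{energy}, because $1-\kappa\geq\sigma$.

\medskip\noindent\emph{Step 3: values and distances.}
For $k\geq1$, \eqref{sub} at $x=x^k$ and \eqref{basic} give
\begin{equation}\label{descent}
 \frac2{\lambda_k}(f_k-f_{k+1})\geq2\ip{g^k}{d^k}-\frac2{\lambda_k}D_k\geq\|g^k\|^2+\|d^k\|^2-\kappa_k^2\|a^k\|^2.
\end{equation}
Since $f_k\geq f_{k+1}$, it follows that
\begin{equation}\label{Wbound}
 W_k\leq4(f_k-f_{k+1})+2\|a^k\|^2,\quad\forall\,k\geq1.
\end{equation}
For $k\geq0$, \eqref{sub} at $x=u$ gives $\ip{g^k}{x^k-u}\geq f_{k+1}-D_k+\lambda_k\ip{g^k}{d^k}$. Hence
\begin{align*}
 r_{k+1}^2&=r_k^2-2\lambda_k\ip{d^k-g^k}{x^k-u}-2\lambda_k\ip{g^k}{x^k-u}+\lambda_k^2\|d^k\|^2\\
 &\leq r_k^2+2\lambda_k\|d^k-g^k\|\,r_k+2\lambda_kD_k+\lambda_k^2\|d^k-g^k\|^2\\
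 &\qquad-2\lambda_kf_{k+1}-\lambda_k^2\|g^k\|^2,
\end{align*}
and \eqref{basic} turns this into
\begin{equation}\label{fejer}
 r_{k+1}^2+2\lambda_kf_{k+1}+\lambda_k^2\|g^k\|^2\leq\big(r_k+\mu_k\|a^k\|\big)^2.
\end{equation}
Put $M_k:=r_0+\sum_{j<k}\mu_j\|a^j\|$. By induction, using $r_k\leq M_k$ at each step, \eqref{fejer} yields
\begin{equation}\label{sum}
 r_k^2+2\sum_{j<k}\lambda_jf_{j+1}\leq M_k^2,\quad\forall\,k\geq0.
\end{equation}

\medskip\noindent\emph{Step 4: the sequence $\{M_k\}_k$ is bounded.}
Fix $N\geq1$, and let $M:=M_{N+1}$, $L:=32/\sigma$ and $\omega_k:=L^2+k(k-1)$. From $\omega_k\geq(2L-1)k\geq56k/\sigma$ and $\omega_k\geq L^2+(k-1)^2$ we get
\begin{equation}\label{weights}
 4k\leq\frac\sigma{14}\,\omega_k,\qquad\sum_{k\geq1}\frac1{\omega_k}\leq\frac1{L^2}+\frac\pi{2L}\leq\frac{12}{7L}.
\end{equation}
By \eqref{sum}, $\sum_{k=1}^Nk(f_k-f_{k+1})\leq\sum_{k=1}^Nf_k\leq M^2$. Let $E:=\sum_{k=1}^N\omega_k\|a^k\|^2$. We use in turn \eqref{energy}, summation by parts with $\omega_{k+1}-\omega_k=2k$, \eqref{Wbound} and \eqref{weights}:
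\begin{align*}
 \frac\sigma2E&\leq\sum_{k=1}^N\omega_k(W_{k-1}-W_k)\leq L^2W_0+2\sum_{k=1}^NkW_k\\
 &\leq2L^2r_0^2+8M^2+4\sum_{k=1}^Nk\|a^k\|^2\leq2L^2r_0^2+8M^2+\frac\sigma{14}E.
\end{align*}
Thus $E\leq\frac7{3\sigma}(2L^2r_0^2+8M^2)$, and the Cauchy--Schwarz inequality gives
\[
 \Big(\sum_{k=1}^N\|a^k\|\Big)^2\leq\frac{12}{7L}E\leq\frac{256\,r_0^2}{\sigma^2}+M^2.
\]
Since $\mu_k\leq(1-\sigma)/2$ and $\|a^0\|\leq r_0$, the definition of $M$ now shows that
\[
 M\leq r_0+\frac{1-\sigma}2\Big(r_0+\frac{16r_0}\sigma+M\Big).
\]
Equivalently, $(1+\sigma)M\leq(16/\sigma-13-\sigma)r_0$. As $N$ was arbitrary, we conclude with \eqref{sum} that
\begin{equation}\label{final}
 r_0+\sum_{k\geq0}\mu_k\|a^k\|\leq\frac{16r_0}\sigma,\qquad\sum_{k\geq0}\lambda_kf_{k+1}\leq\frac{128\,r_0^2}{\sigma^2}.
\end{equation}

\medskip\noindent\emph{Step 5: proof of $(a)$ and $(b)$.}
Since $\{f_k\}_k$ is nonincreasing, $\Gamma_N(h(x^N)-h^*)=t_Nf_N\leq\sum_{k<N}\lambda_kf_{k+1}$. So $(b)$ follows from \eqref{final} by taking the infimum over $u\in S$. In particular $f_N\to0$. For $m<N$ we also have $t_Nf_N\leq t_mf_N+\sum_{k\geq m}\lambda_kf_{k+1}$. Letting $N\to+\infty$ and then $m\to+\infty$ gives $t_Nf_N\to0$.

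By \eqref{fejer}, $r_{k+1}\leq r_k+\mu_k\|a^k\|$, and the last term is summable by \eqref{final}. Thus $\{\|x^k-u\|\}_k$ converges for each $u\in S$. Let $z\in K$ be a weak sequential cluster point of $\{x^k\}_k$. Passing to the limit along a subsequence in $f_k\geq f(Tz)+\ip{z-Tz}{x^k-Tz}$, we obtain $0\geq f(Tz)+\|z-Tz\|^2$. Hence $z=Tz\in S$, and Lemma \ref{known}$(a)$ applies.

\medskip\noindent\emph{Step 6: proof of $(c)$.}
Now $\mu_k=\kappa_k=0$, so $D_k=0$ and $d^k=g^k$ by \eqref{basic}. Following the convex argument of \cite{TEV}, let $V_k:=r_k^2+2t_kf_k+t_k^2\|g^{k-1}\|^2$ for $k\geq1$. By \eqref{fejer}, $V_1\leq r_0^2$. By \eqref{fejer}, \eqref{descent} and \eqref{energy},
\[
 V_{k+1}-V_k\leq t_k^2\big(\|g^k\|^2-\|g^{k-1}\|^2\big)\leq0.
\]
Finally, \eqref{sub} gives $f_N\leq\|g^{N-1}\|r_N$, so $2t_Nf_N\leq r_N^2+t_N^2\|g^{N-1}\|^2$. Therefore $4t_Nf_N\leq V_N\leq r_0^2$, and we take the infimum over $u\in S$.
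\end{proof}

The following example shows that smaller stepsizes can fail, already for quadratic functions of one variable.

\begin{example}\label{fail}
Let $\alpha>0$, $0<\gamma\leq1/(2\alpha)$ and $\gamma<1$. Put $c:=1/(2\gamma)$, and choose $\varepsilon\geq0$ with $c-\varepsilon\geq\alpha$ and $c-\varepsilon>1/2$. Consider $h(x)=\varepsilon x-cx^2$ on $K=[0,1]$, for which $S=\{1\}$. For $z\in K$, the function $h+\frac12(\cdot-z)^2$ is concave and is strictly smaller at $1$ than at $0$, so $Tz=1$. Moreover,
\[
 h(x)-h(1)=(1-x)\big(c(1+x)-\varepsilon\big)\geq\alpha(1-z)(1-x),\quad\forall\,x,z\in K.
\]
Thus $h$ is prox-convex with value $\alpha$. However, $h(x)+(x-z)^2/(2\gamma)$ is affine in $x$ with slope $\varepsilon-z/\gamma$. So for any $x^0\in[0,\gamma\varepsilon]$ the sequence $x^0,0,0,\dots$ satisfies \eqref{ppa} and is not minimizing. If $\gamma<1/(2\alpha)$, one can take $\varepsilon>0$, and then this is the only possible sequence for every $x^0\in[0,\gamma\varepsilon[$.
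\end{example}

\begin{corollary}\label{range}
For $\alpha,\gamma>0$ the following assertions are equivalent.
\begin{itemize}
\item[$(a)$] For all $\mathcal H$, $K$ and $h$ such that $h$ is prox-convex on $K$ with value $\alpha$ and $S\neq\emptyset$, every sequence satisfying \eqref{ppa} with $\gamma_k\equiv\gamma$ is minimizing.
\item[$(b)$] $\gamma>1/(2\alpha)$ or $\gamma\geq1$.
\end{itemize}
\end{corollary}

\begin{proof}
Example \ref{fail} shows that $(a)$ implies $(b)$. If $\gamma>1/(2\alpha)$, apply Theorem \ref{main} with $\sigma=\min\{1,2\alpha\gamma-1\}$. If $1\leq\gamma\leq1/(2\alpha)$, then $\alpha\neq1$, and $x^1\in S$ by Proposition \ref{rigid}.
\end{proof}

\begin{remark}\label{tight}
\begin{itemize}
\item[$(i)$] For $\alpha=1$ the bound in Theorem \ref{main}$(c)$ is attained, as in \cite{THG}, by $K=\mathbb R$, $h(x)=|x|/(2\Gamma_N)$ and $x^0=1$. Indeed, then $x^N=1/2$.
\item[$(ii)$] Consequently, the exact worst-case error after $N$ steps of the algorithm in \cite[Theorem 4.1]{GLA} is $R^2/(4N)$ if $\alpha=1$, and $0$ if $\alpha\neq1$.
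\end{itemize}
\end{remark}

\subsection{An accelerated algorithm}

Accelerated proximal methods \cite{GU2,MOS,BTB} evaluate the proximity operator at extrapolated points. These may lie outside $K$, where \eqref{intro} is not assumed. We avoid this by projecting the auxiliary sequence, a device known from accelerated gradient methods (see \cite{AUT}). Given Proposition \ref{large}, the proof is the usual convex one.

\begin{theorem}\label{accel}
Let $h$ be prox-convex on $K$ with value $\alpha$, let $S\neq\emptyset$, and let $\gamma_k\geq\min\{1,1/\alpha\}$ for all $k$. Set $A_0=0$ and $v^0=x^0\in K$. For $k\geq0$, let $b_k>0$ solve $b_k^2=2\gamma_k(A_k+b_k)$, put $A_{k+1}=A_k+b_k$, and define
\begin{gather*}
 y^k=\frac{A_kx^k+b_kv^k}{A_{k+1}},\qquad\{x^{k+1}\}=\prox_{\gamma_kh}(K,y^k),\\
 v^{k+1}=P_K\Big(v^k-\frac{b_k}{\gamma_k}(y^k-x^{k+1})\Big).
\end{gather*}
Then the iterates are well defined and, for all $N\geq1$,
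\[
 h(x^N)-h^*\leq\frac{R^2}{2A_N}\leq\frac{R^2}{\big(\sum_{k<N}\sqrt{\gamma_k}\big)^2}.
\]
\end{theorem}

\begin{proof}
By induction $x^k,v^k,y^k\in K$, so the iterates are well defined by Propositions \ref{large} and \ref{rigid}. The second inequality follows by summing $\sqrt{A_{k+1}}-\sqrt{A_k}\geq b_k/(2\sqrt{A_{k+1}})=\sqrt{\gamma_k/2}$. If $\alpha\neq1$, then $x^N\in S$ by Proposition \ref{rigid}.

Let $\alpha=1$, assume that $h^*=0$, and fix $u\in S$. By Proposition \ref{large}, $g:=(y^k-x^{k+1})/\gamma_k\in\partial_Kh(x^{k+1})$. Add the subgradient inequalities at $x^k$ and $u$ with weights $A_k$ and $b_k$, reading $A_0h(x^0)$ as $0$. This gives
\begin{align*}
 A_{k+1}h(x^{k+1})-A_kh(x^k)&\leq\ip g{A_{k+1}x^{k+1}-A_kx^k-b_ku}\\
 &=b_k\ip g{v^k-u}-\tfrac12b_k^2\|g\|^2\\
 &=\tfrac12\|v^k-u\|^2-\tfrac12\|v^k-b_kg-u\|^2\\
 &\leq\tfrac12\|v^k-u\|^2-\tfrac12\|v^{k+1}-u\|^2.
\end{align*}
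Sum over $k<N$ and take the infimum over $u\in S$.
\end{proof}

\begin{remark}
With $\gamma_k\equiv1$ the error is at most $R^2/N^2$, and $\alpha$ need not be known. For convex $h$ and $K=\mathbb R^n$ the scheme reduces to the method of \cite{MOS,BTB} with exact proximal steps, for which an exactly matching lower complexity bound is proved in \cite[Section 4.4]{JDR}.
\end{remark}

\subsection{Beyond prox-convexity}

We finally drop prox-convexity. The envelope $e$ in the proof of Proposition \ref{nonexp} is smooth and convex on $K$, but such functions need not have a convex extension with the same smoothness constant (see \cite{DRO}). We therefore argue directly, absorbing the defect in Proposition \ref{nonexp}$(a)$ into a modified potential.

\begin{theorem}\label{beyond}
Suppose that $\prox_h(K,\cdot)$ is single-valued and nonexpansive on $K$, that $S\neq\emptyset$, and that $\gamma_k\geq1$ for all $k$. Then for each $x^0\in K$ the iteration \eqref{ppa} defines a unique sequence. It converges weakly to a point of $S$, and
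\[
 h(x^N)-h^*\leq\frac{R^2}{4\Gamma_N-2},\quad\forall\,N\geq1.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{banach} and Proposition \ref{nonexp}$(c)$, the sequence exists and is unique, and there are $z^k\in K$ such that
\[
 x^{k+1}=Tz^k,\qquad x^k=x^{k+1}+\gamma_kg^k,\qquad\text{where }g^k:=z^k-x^{k+1}.
\]
Assume that $h^*=0$, fix $u\in S$, and write $h_k:=h(x^k)$, $r_k:=\|x^k-u\|$ and $G_k:=\|g^k\|^2$. Proposition \ref{nonexp}$(b)$ gives $\ip{g^{k-1}}{g^k}\geq G_k$, hence $G_k\leq G_{k-1}$, for $k\geq1$. Proposition \ref{nonexp}$(a)$ reads
\begin{equation}\label{defect}
 h(x)\geq h_{k+1}+\ip{g^k}{x-x^{k+1}}-\tfrac12\|w-x-g^k\|^2,\quad\forall\,x,w\in K.
\end{equation}
Taking $x=w=u$ and expanding $r_k^2=\|x^{k+1}-u+\gamma_kg^k\|^2$, we get
\begin{equation}\label{fejer2}
 r_{k+1}^2+2\gamma_kh_{k+1}+\gamma_k(\gamma_k-1)G_k\leq r_k^2.
\end{equation}
Let $k\geq1$, $t:=\Gamma_k\geq1$ and $\theta:=1-1/t$. In \eqref{defect} take $x=x^k$ and $w=x^k+\theta g^{k-1}\in[x^k,z^{k-1}]$. Since $\|\theta g^{k-1}-g^k\|^2\leq\theta^2G_{k-1}+(1-2\theta)G_k$, we obtain
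\begin{equation}\label{descent2}
 2(h_k-h_{k+1})\geq2\gamma_kG_k-\theta^2(G_{k-1}-G_k)-G_k/t^2.
\end{equation}
Put $V_k:=r_k^2+2\Gamma_kh_k+(\Gamma_k-1)^2G_{k-1}$. By \eqref{fejer2}, $V_1\leq r_0^2$. Combining \eqref{fejer2} with $t$ times \eqref{descent2} gives
\[
 V_{k+1}-V_k\leq\Big(\frac1t-\gamma_k\Big)G_k-\theta(t-1)^2(G_{k-1}-G_k)\leq0.
\]

If $N\geq2$, then $s:=\Gamma_N-1\geq1$. In \eqref{defect} take $k=N-1$, $x=u$ and $w=u+(x^N-u)/s$. Then
\[
 2sh_N\leq2s\ip{g^{N-1}}{x^N-u}+\frac1s\|x^N-u-sg^{N-1}\|^2\leq r_N^2+s^2G_{N-1},
\]
so $(4\Gamma_N-2)h_N\leq V_N\leq r_0^2$. If $N=1$, take $k=0$, $x=u$ and $w=u+y$ with $y:=(x^0-u)/(2\gamma_0)$. This gives
\[
 h_1\leq\gamma_0\|y\|^2-(\gamma_0-\tfrac12)\|y-g^0\|^2\leq r_0^2/(4\gamma_0).
\]
In both cases the claimed bound follows by taking the infimum over $u\in S$.

By \eqref{fejer2}, $\{r_k\}_k$ converges for every $u\in S$. Let $z\in K$ be a weak sequential cluster point of $\{x^k\}_k$. Proposition \ref{nonexp}$(a)$ with $x=w=x^k$ gives, in the limit along a subsequence, $0\geq h(Tz)+\frac12\|z-Tz\|^2$. Hence $z\in S$, and Lemma \ref{known}$(a)$ applies.
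\end{proof}

\begin{remark}
Theorem \ref{beyond} covers every prox-convex function and also the function in Example \ref{larger}. No constant stepsize $\gamma<1$ works for the whole class, by Example \ref{fail} with $\alpha=1/2$. By Remark \ref{tight}$(i)$, the denominator $4\Gamma_N-2$ cannot be replaced by anything larger than $4\Gamma_N$.
\end{remark}

\section{Conclusions and future work}

We have determined the constant stepsizes for which the proximal point algorithm minimizes all prox-convex functions of a given value. They include a range in which the proximity operator can be multivalued, and in this range the iterates still converge and the values decrease at the same order as in the convex case. We have also found the exact worst-case error of the algorithm of \cite{GLA}, accelerated it, and extended its convergence to a strictly larger class of functions.

Some quantitative questions remain open. We do not claim that the factor $128/\sigma^2$ in Theorem \ref{main}$(b)$ is optimal. We do not know whether $4\Gamma_N-2$ can be replaced by $4\Gamma_N$ in Theorem \ref{beyond}, nor whether the rate $\mathcal O(1/N^2)$ can be reached for $\alpha=1$ with stepsizes in $]1/2,1[$.

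\end{document}
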